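# On Single-Letter Alternatives in Composite Quantum Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stein exponent for testing $\rho^{\otimes n}$ against a family $\{\sigma^{\otimes n}:\sigma\in\mathcal T\}$ needs a regularization for some sets $\mathcal T$ and not for others. We ask for which $\mathcal T$ it equals $\min_{\sigma\in\mathcal T}D(\rho\|\sigma)$ for every $\rho$, and we settle this in finite dimensions for three classes of sets. A closed convex set qualifies if and only if its members have a common block form $\bigoplus_j x_j\otimes\gamma_j$, with fixed states $\gamma_j$ and constraints only on the spectra of the $x_j$. An exponential family qualifies if and only if its observables span a Lie algebra normalized by its base Hamiltonian. A finite set of faithful states qualifies if and only if neighbours in its relative entropy Voronoi diagram commute. In particular, enlarging the alternative can remove the need for regularization. As an application of our converse, we give a three-qubit state whose conditional mutual information is not an achievable exponent for testing against iid quantum Markov chains.

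## 1 Overview of results

In asymmetric hypothesis testing one keeps the probability of one error small and asks how fast the other can decay. We consider the following problem on a Hilbert space $\mathcal H$ of finite dimension $d$, with state space $S(\mathcal H)$.

**Null hypothesis:** the fixed state $\rho^{\otimes n}$.

**Alternative hypothesis:** the states $\sigma^{\otimes n}$, with $\sigma$ in a non-empty compact set $\mathcal T\subseteq S(\mathcal H)$.

With natural logarithms, the error exponents are

$$
\zeta_{\rho,\mathcal T}(n,\varepsilon):=-\frac1n\log\min_{0\le M\le 1}\Big\{\max_{\sigma\in\mathcal T}\operatorname{Tr}[M\sigma^{\otimes n}]\;\Big|\;\operatorname{Tr}[M\rho^{\otimes n}]\ge1-\varepsilon\Big\},
$$

$$
\zeta(\rho\|\mathcal T):=\lim_{\varepsilon\to0}\liminf_{n\to\infty}\zeta_{\rho,\mathcal T}(n,\varepsilon).
$$

Quantum Stein's lemma [1, 2] gives, for every $\varepsilon\in(0,1)$,

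$$
\limsup_{n\to\infty}\zeta_{\rho,\mathcal T}(n,\varepsilon)\le D(\rho\|\mathcal T):=\min_{\sigma\in\mathcal T}D(\rho\|\sigma),\tag{1}
$$

where $D$ is the quantum relative entropy. We call the minimizers the states *nearest* to $\rho$.

Berta, Brandão and Hirche [3] expressed the exponent for convex $\mathcal T$, under a support condition, as

$$
\zeta(\rho\|\mathcal T)=\lim_{n\to\infty}\frac1n\inf_{\mu}D\Big(\rho^{\otimes n}\Big\|\int_{\mathcal T}\sigma^{\otimes n}\,\mathrm d\mu(\sigma)\Big),
$$

with $\mu$ ranging over probability measures. Lami [4] gave an extension to all closed sets. The examples in [3] fall into two groups. For the incoherent states and for the states $\rho_A\otimes\sigma_B$, the formula collapses to $D(\rho\|\mathcal T)$. For the states obtained from a marginal by recovery channels it does not in general, as a consequence of a counterexample of Fawzi and Fawzi [5]. We ask what separates the two groups.

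**Definition.** The set $\mathcal T$ is *single-letter* if $\zeta(\rho\|\mathcal T)=D(\rho\|\mathcal T)$ for every $\rho\in S(\mathcal H)$.

By Equation (1), a single-letter set has this exponent for every $\varepsilon\in(0,1)$.

Further single-letter problems were called for in [3, 6]. Positive results are known for correlation testing [7] and for subalgebras [8]. In the other direction, Mosonyi, Szilágyi and Weiner [6] used operator geometric means to construct two-element sets that are not single-letter (see also [9]).

The closest work is that of Beigi, Rubboli and Tomamichel [10]. For a given $\rho$ and a convex, arbitrarily varying alternative with nearest state $\sigma$, they show that no regularization is needed if and only if

$$
\operatorname{Tr}\big[\tau\,\sigma^{-\frac{1+it}2}\rho\,\sigma^{-\frac{1-it}2}\big]\le1\qquad\forall\tau\in\mathcal T,\ t\in\mathbb R.\tag{2}
$$

By [4, Corollary 4], this also applies to convex iid alternatives. The criterion treats one null hypothesis at a time and requires convexity. Our results describe the single-letter sets themselves, and two of them concern non-convex sets.

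A state is *faithful* if it is positive definite. We call $\mathcal T$ *modular invariant* if $\sigma^{it}\mathcal T\sigma^{-it}=\mathcal T$ for all faithful $\sigma\in\mathcal T$ and all $t\in\mathbb R$.

**Theorem 1.1.** *Let $\mathcal T$ be closed and convex and contain a faithful state. The following are equivalent.*

1. *$\mathcal T$ is single-letter.*
2. *$\mathcal T$ is modular invariant.*
3. *There are a decomposition $\mathcal H=\bigoplus_j\mathcal H_j\otimes\mathcal K_j$ and faithful states $\gamma_j$ on $\mathcal K_j$ such that every member of $\mathcal T$ has the form $\bigoplus_jx_j\otimes\gamma_j$, and $\mathcal T$ is invariant under conjugation by all unitaries $\bigoplus_jU_j\otimes1$.*

Assuming a faithful member costs nothing. A convex set has a member that is faithful on the joint support of the set, and if $\rho$ is not supported there, both $\zeta(\rho\|\mathcal T)$ and $D(\rho\|\mathcal T)$ are infinite. By [4, Corollary 4], the same list of convex sets results if we allow closed composite iid null hypotheses or arbitrarily varying alternatives.

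**Theorem 1.2.** *Let $L_0$ be Hermitian and let $V$ be a real linear space of Hermitian operators containing $1$. The closure of $\{e^L/\operatorname{Tr}[e^L]:L\in L_0+V\}$ is single-letter if and only if*

$$
i[V,V]\subseteq V\quad\text{and}\quad i[L_0,V]\subseteq V.
$$

This condition is again modular invariance. For finite sets, however, modular invariance is not necessary. We call two distinct members of $\mathcal T$ *neighbours* if some faithful state has exactly these two as its nearest states.

**Theorem 1.3.** *A finite set of faithful states is single-letter if and only if any two neighbours commute.*

States that are not neighbours need not commute. For instance, the six stabilizer states of a qubit with one percent of depolarizing noise do not form a single-letter set, but they do once the maximally mixed state is added.

The three converses have one source. If $\sigma$ is nearest to a faithful $\rho$ and no regularization is needed, then $\sigma$ must remain nearest along the whole orbit $\sigma^{it}\rho\sigma^{-it}$. The same fact yields three qubits with

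$$
\zeta\big(\rho_{ABC}\,\big\|\,\{\text{quantum Markov chains}\}\big)<I(A:B|C)_\rho,
$$

although every single Markov chain is at relative entropy distance at least $I(A:B|C)_\rho$.

We prove the three theorems in Section 2 and discuss examples in Section 3. Section 4 treats Markov chains, and Section 5 states what remains open.

## 2 Proof of main results

### 2.1 Converse

For a faithful state $\sigma$ we write $X_t:=\sigma^{it}X\sigma^{-it}$. Note that $D(\rho_t\|\sigma)=D(\rho\|\sigma)$.

**Proposition 2.1.** *Let $\rho,\sigma,\tau$ be faithful states with $D(\rho_{t_0}\|\tau)<D(\rho\|\sigma)$ for some $t_0\in\mathbb R$. Then*

$$
\zeta(\rho\|\{\sigma,\tau\})\le\limsup_{n\to\infty}\frac1nD\Big(\rho^{\otimes n}\Big\|\frac{\sigma^{\otimes n}+\tau^{\otimes n}}2\Big)<D(\rho\|\sigma).
$$

*Proof.* Put $\omega_n:=(\sigma^{\otimes n}+\tau^{\otimes n})/2$. Data processing under a test gives, as in [3, Proposition 2.1],

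$$
\zeta_{\rho,\{\sigma,\tau\}}(n,\varepsilon)\le\frac{D(\rho^{\otimes n}\|\omega_n)+\log2}{n(1-\varepsilon)}.
$$

This proves the first inequality.

The hypothesis says that $\operatorname{Tr}[\rho_{t_0}(\log\tau-\log\sigma)]>0$. The operator $A:=\sigma^{-s/2}\tau^s\sigma^{-s/2}$ satisfies $\log A=s(\log\tau-\log\sigma)+O(s^2)$. We can therefore fix $s\in(0,1]$ with $\operatorname{Tr}[\rho_{t_0}\log A]>0$, and then $\theta\in(0,1]$ with $\operatorname{Tr}[\rho_{t_0}A^{-\theta}]<1$.

Let $X:=(\sigma^s)^{\otimes n}$ and $W:=X+(\tau^s)^{\otimes n}$. Then

$$
X^{1/2}W^{-1}X^{1/2}=(1+A^{\otimes n})^{-1}.
$$

This operator is at most $1$. It is also at most $(A^{-\theta})^{\otimes n}$, because $x^\theta\le1+x$. Lemma A.1 gives $\operatorname{Tr}[\rho^{\otimes n}(\log W-\log X)]\ge n\kappa$, where

$$
\kappa:=\int\beta_0(t)\max\big\{0,-\log\operatorname{Tr}[\rho_{st/2}A^{-\theta}]\big\}\,\mathrm dt.
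$$

The integrand is continuous, non-negative, and positive at $t=2t_0/s$. Hence $\kappa>0$.

Operator monotonicity of $x^s$ gives $W\le2(2\omega_n)^s\le4\omega_n^s$. Operator monotonicity of the logarithm then yields

$$
D(\rho^{\otimes n}\|\omega_n)\le nD(\rho\|\sigma)-\frac{n\kappa-\log4}{s}.\qquad\square
$$

**Corollary 2.2.** *Let $\mathcal T$ be compact and contain a faithful state. Let $\rho$ be faithful with $\zeta(\rho\|\mathcal T)=D(\rho\|\mathcal T)$, and let $\sigma$ be nearest to $\rho$. Then $\sigma$ is nearest to $\sigma^{it}\rho\sigma^{-it}$ for every $t\in\mathbb R$.*

*Proof.* The state $\sigma$ is faithful, and so is any $\tau\in\mathcal T$ that is closer than $\sigma$ to $\rho_t$. Such a $\tau$ would give $\zeta(\rho\|\mathcal T)\le\zeta(\rho\|\{\sigma,\tau\})<D(\rho\|\mathcal T)$. $\square$

For convex sets, the corollary also follows by averaging Equation (2). The proof above does not use convexity.

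### 2.2 Achievability for modular invariant sets

We construct one operator that dominates all alternatives and commutes with them. This adapts the universal state method of [7] and [3, Section 3.3] to a group generated by $\mathcal T$ itself (cf. [11]). For $s\in(0,1)$, let $D_s(\rho\|\sigma):=\frac1{s-1}\log\operatorname{Tr}[\rho^s\sigma^{1-s}]$.

**Proposition 2.3.** *Let $\mathcal T$ be compact and modular invariant, and let its faithful members be dense in it. For every state $\rho$ and all $s,\varepsilon\in(0,1)$,*

$$
\zeta_{\rho,\mathcal T}(n,\varepsilon)\ge\min_{\sigma\in\mathcal T}D_s(\rho\|\sigma)-\frac{s\log(1/\varepsilon)+d^2\log(n+1)}{n(1-s)}.
$$

*In particular, $\mathcal T$ is single-letter.*

*Proof.* Let $K$ be the closure of the group generated by the unitaries $\sigma^{it}$ with $\sigma\in\mathcal T$ faithful. It is compact and preserves $\mathcal T$.

The span $\mathcal A_n$ of $\{U^{\otimes n}:U\in K\}$ is a unital $*$-algebra of permutation invariant operators, so $\dim\mathcal A_n\le(n+1)^{d^2}$. For faithful $\sigma$, the operator $\sigma^{\otimes n}$ is a linear combination of its imaginary powers. By density, $\sigma^{\otimes n}\in\mathcal A_n$ for all $\sigma\in\mathcal T$.

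Let $P_\lambda$ be the minimal central projectors of $\mathcal A_n$, with $P_\lambda\mathcal A_n$ isomorphic to the $d_\lambda\times d_\lambda$ matrices. Define

$$
w_\lambda:=\max_{\sigma\in\mathcal T}\|P_\lambda\sigma^{\otimes n}\|,\qquad\Omega_n:=\sum_\lambda w_\lambda P_\lambda,
$$

and let $\sigma_\lambda$ attain the maximum. Then $\sigma^{\otimes n}\le\Omega_n$ for all $\sigma\in\mathcal T$.

Averaging a positive $X\in\mathcal A_n$ over $K$ gives a central element. Its value on block $\lambda$ is the normalized trace of that block of $X$, which is at least $\|P_\lambda X\|/d_\lambda$. Thus

$$
w_\lambda^{1-s}P_\lambda\le d_\lambda\int_K\big((U\sigma_\lambda U^\dagger)^{1-s}\big)^{\otimes n}\,\mathrm dU.
$$

Since $U\sigma_\lambda U^\dagger\in\mathcal T$, summing over $\lambda$ leads to

$$
\operatorname{Tr}\big[(\rho^{\otimes n})^s\,\Omega_n^{1-s}\big]\le q:=(n+1)^{d^2}\max_{\sigma\in\mathcal T}\big(\operatorname{Tr}[\rho^s\sigma^{1-s}]\big)^n.
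$$

For $c>0$, Lemma A.2 now provides a test $M$ with

$$
\operatorname{Tr}[(1-M)\rho^{\otimes n}]+c\operatorname{Tr}[M\Omega_n]\le c^{1-s}q.\tag{3}
$$

Choose $c=(\varepsilon/q)^{1/(1-s)}$. The Type 1 error is at most $\varepsilon$ and the Type 2 error is at most $\varepsilon/c$, which is the claimed bound. Finally, $\min_\sigma D_s(\rho\|\sigma)\to D(\rho\|\mathcal T)$ as $s\to1$ for compact $\mathcal T$ [6, Lemma II.6]. $\square$

**Remark 2.4.** If $\mathcal T$ is also convex, symmetric testing is single-letter as well. Take $c=1$ in Equation (3). The function $\operatorname{Tr}[\rho^s\sigma^{1-s}]$ is continuous, concave in $\sigma$ and convex in $s\in(0,1)$. By Sion's minimax theorem, the smallest Chernoff divergence between $\rho$ and a member of $\mathcal T$ is achievable. It is optimal by [12].

### 2.3 Convex sets

In Theorem 1.1, the implication $3\Rightarrow2$ is immediate and $2\Rightarrow1$ is Proposition 2.3. The next two lemmas give the remaining implications. In both, $\mathcal T$ is closed and convex with a faithful member, so its relative interior consists of faithful states.

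**Lemma 2.5.** *If the conclusion of Corollary 2.2 holds for every faithful $\rho$, then $\mathcal T$ is modular invariant.*

*Proof.* We first show that normal cones are invariant. For $\sigma\in\mathcal T$ let

$$
\mathcal N_\sigma:=\{Y=Y^\dagger:\operatorname{Tr}[Y(\tau-\sigma)]\le0\ \ \forall\tau\in\mathcal T\}.
$$

This cone is unchanged by adding multiples of $1$. For faithful $\sigma$, the derivative of the logarithm at $\sigma$ is

$$
\Xi(X):=\int_0^\infty(\sigma+u)^{-1}X(\sigma+u)^{-1}\,\mathrm du.
$$

The map $\Xi$ is self-adjoint and invertible, commutes with $X\mapsto X_t$, and sends $\sigma$ to $1$. By convexity, $\sigma$ is nearest to $\rho$ if and only if $\Xi(\rho)\in\mathcal N_\sigma$.

Given $Y\in\mathcal N_\sigma$, take $\rho\propto\sigma+\eta\,\Xi^{-1}(Y)$ with $\eta>0$ small. This state is faithful and $\sigma$ is nearest to it. By assumption $\Xi(\rho_t)\propto1+\eta Y_t$ lies in $\mathcal N_\sigma$. Hence

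$$
\sigma^{it}\mathcal N_\sigma\sigma^{-it}=\mathcal N_\sigma\qquad\text{for all faithful }\sigma\in\mathcal T.\tag{4}
$$

Let $V$ be the real span of $\mathcal T-\mathcal T$. In the relative interior we have $\mathcal N_\sigma=V^\perp$. So conjugation by $\sigma^{it}$ preserves $V$ for these $\sigma$, and by continuity for all faithful $\sigma\in\mathcal T$.

Now fix $\sigma$ in the relative interior, and consider the gauge

$$
p(v):=\inf\{r>0:\sigma+v/r\in\mathcal T\},\qquad v\in V.
$$

It is convex and Lipschitz, and positive for $v\ne0$. Let $v\neq0$ be a point of differentiability, with gradient $Y\in V$, and put $\tau:=\sigma+v/p(v)$. Then $\mathcal N_\tau\cap V$ is the ray through $Y$. We claim that

$$
\operatorname{Tr}\big[Y\,i[\log\sigma,\tau]\big]=0.\tag{5}
$$

If $\tau$ is faithful, conjugation by $\tau^{it}$ is an isometry that preserves this ray, by Equation (4). Hence $Y$ commutes with $\tau$, and Equation (5) follows.

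Otherwise, let $\Pi$ project onto the kernel of $\tau$. Then $-\Pi\in\mathcal N_\tau$. Its orthogonal projection onto $V$ is non-zero because $\operatorname{Tr}[\Pi(\sigma-\tau)]>0$, so that projection is a positive multiple of $Y$. Since $i[\log\sigma,\tau]\in V$ and $\operatorname{Tr}\big[\Pi[\log\sigma,\tau]\big]=0$, Equation (5) holds again.

Thus the derivative of $p$ along the flow $v\mapsto v_t$ vanishes almost everywhere. The flow preserves Lebesgue measure on $V$. By Fubini's theorem, for almost every $v$ the Lipschitz function $t\mapsto p(v_t)$ has zero derivative almost everywhere, and so is constant. By continuity $p$ is invariant, and so is $\mathcal T=\sigma+\{p\le1\}$. Taking limits extends this to every faithful $\sigma\in\mathcal T$. $\square$

**Lemma 2.6.** *Let $\mathcal T$ be modular invariant. Then some faithful $\gamma\in\mathcal T$ commutes with all members of $\mathcal T$, and $\mathcal T$ is invariant under all unitaries of the $*$-algebra $\mathcal M$ generated by $\gamma^{-1}\mathcal T$.*

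*Proof.* Average a relative interior point over the group $K$ of Proposition 2.3. The result $\gamma$ lies in the relative interior. It commutes with $K$, and hence with $\mathcal T$. So $J:=\gamma^{-1}\operatorname{span}_{\mathbb R}\mathcal T$ consists of Hermitian operators and contains $1$.

The unitaries of $\mathcal M$ that preserve $\mathcal T$ form a closed group. Therefore

$$
\mathfrak h:=\{Z=Z^\dagger\in\mathcal M:e^{itZ}\mathcal Te^{-itZ}=\mathcal T\ \ \forall t\in\mathbb R\}
$$

is a real linear space.

Let $a\in J$. For small real $u$, the operator $\gamma(1+ua)$ is a positive multiple of a faithful member of $\mathcal T$. Hence $(1+ua)^{it}=\gamma^{-it}(\gamma(1+ua))^{it}$ preserves $\mathcal T$, that is, $\log(1+ua)\in\mathfrak h$. Taking Taylor coefficients in $u$ gives $a^m\in\mathfrak h$ for all $m\ge1$. By polarization, $\mathfrak h$ contains all symmetrized products of elements of $J$.

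In particular $e^{ita}$ preserves $\mathcal T$. It also commutes with $\gamma$, so it preserves $J$, and we get $i[J,J]\subseteq J$. Any product of elements of $J$ therefore differs from its symmetrization by a linear combination of shorter products. Induction on the length gives $\mathfrak h+i\mathfrak h=\mathcal M$, which proves the claim. $\square$

To conclude, decompose $\mathcal H$ so that $\mathcal M=\bigoplus_j\mathcal L(\mathcal H_j)\otimes1_{\mathcal K_j}$, where $\mathcal L$ denotes all linear operators. Since $\gamma$ commutes with $\mathcal M$, it has the form $\bigoplus_jc_j1\otimes\gamma_j$. Statement 3 now follows from $\mathcal T\subseteq\gamma\mathcal M$, and Theorem 1.1 is proved. $\square$

The block form is the one familiar from Koashi and Imoto [13], and the role of modular invariance resembles Takesaki's theorem on conditional expectations [14]. The restrictive part of statement 3 is the invariance under all unitaries of the blocks.

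### 2.4 Exponential families

*Proof of Theorem 1.2.* The two inclusions are equivalent to

$$
i[L,V]\subseteq V\qquad\forall L\in L_0+V.\tag{6}
$$

The faithful members of the closure are exactly the states whose logarithm lies in $L_0+V$.

If Equation (6) holds, conjugation by $e^{itL}$ preserves $L+V=L_0+V$. The closure is then modular invariant, and Proposition 2.3 applies.

Conversely, suppose the closure is single-letter, and let $\sigma=e^L$ be a faithful member. For $Y\in V^\perp$ and small $\eta>0$, the operator $\rho:=\sigma+\eta Y$ is a faithful state. Every faithful member $\tau$ satisfies $D(\rho\|\tau)-D(\rho\|\sigma)=D(\sigma\|\tau)\ge0$, so $\sigma$ is nearest to $\rho$. By Corollary 2.2 it is nearest to $\rho_t$. For $X\in V$ this gives

$$
0=\frac{\mathrm d}{\mathrm du}\Big|_{u=0}\Big(\log\operatorname{Tr}[e^{L+uX}]-\operatorname{Tr}[\rho_t(L+uX)]\Big)=-\eta\operatorname{Tr}[Y_tX].
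$$

Hence $V^\perp$, and with it $V$, is invariant under conjugation by $e^{itL}$. Equation (6) follows. $\square$

### 2.5 Finite sets

Let $\mathcal T=\{\sigma_1,\dots,\sigma_m\}$ consist of distinct faithful states. We write

$$
L_j:=\log\sigma_j,\qquad\Lambda:=\max_j\|L_j\|,\qquad h(\rho):=\max_j\operatorname{Tr}[\rho L_j].
$$

Then $D(\rho\|\mathcal T)=-H(\rho)-h(\rho)$, with $H$ the von Neumann entropy. The Voronoi cell of $\sigma_j$ is

$$
C_j:=\{\rho\in S(\mathcal H):\operatorname{Tr}[\rho L_j]=h(\rho)\}.
$$

Let $\nu$ be the normalized Lebesgue measure on $S(\mathcal H)$. Different cells meet in null sets, so $\sum_j\nu(C_j)=1$.

*Proof of necessity in Theorem 1.3.* Let $\rho$ be faithful with nearest states exactly $\sigma_j$ and $\sigma_k$, and put $Y:=L_k-L_j$. For every small Hermitian $X$ orthogonal to $Y$, the state proportional to $\rho+X$ has the same nearest states. By Corollary 2.2, the function

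$$
t\mapsto\operatorname{Tr}\big[e^{itL_j}(\rho+X)e^{-itL_j}\,Y\big]
$$

is maximal at $t=0$. Hence $\operatorname{Tr}\big[(\rho+X)\,i[Y,L_j]\big]=0$ for all these $X$, so $i[Y,L_j]$ is a multiple of $Y$. It is also orthogonal to $Y$. Therefore it vanishes, and $\sigma_j$ commutes with $\sigma_k$. $\square$

For sufficiency there is in general no group to average over. Instead, we compute the regularized relative entropy on average over all null hypotheses, and show that this leaves no room for a deficit at any one of them. We first check that the neighbours determine the cells.

**Lemma 2.7.** *For every $j$ and almost every $\rho\notin C_j$, there is a neighbour $\sigma_k$ of $\sigma_j$ with $\operatorname{Tr}[\rho(L_k-L_j)]>0$.*

*Proof.* For $k\ne j$ put

$$
\ell_k(\rho):=\frac{\operatorname{Tr}[\rho(L_k-L_j)]}{D(\sigma_j\|\sigma_k)},\qquad\text{so that}\quad\ell_k(\sigma_j)=-1.
$$

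These affine functions are distinct. Otherwise $L_k=cL_l+(1-c)L_j$ for some distinct $j,k,l$ and some $c\in(0,1]$. That would give $cD(\sigma_k\|\sigma_l)+(1-c)D(\sigma_k\|\sigma_j)=0$, which is impossible.

So for almost every $\rho\notin C_j$, the maximum of the $\ell_k(\rho)$ is positive and is attained at a unique $k$. Take $u:=1/(1+\ell_k(\rho))$. At the faithful state $(1-u)\sigma_j+u\rho$, the function $\ell_k$ vanishes and all the others are negative. Its nearest states are therefore exactly $\sigma_j$ and $\sigma_k$. $\square$

The next lemma is the main step. Its method, which differentiates a log-determinant and compares a pointwise bound with a total mass, is inspired by the study of Bergman kernels in [15, 16].

**Lemma 2.8.** *If neighbours commute, then for every state $\rho$,*

$$
g_n(\rho):=\frac1n\operatorname{Tr}\Big[\rho^{\otimes n}\log\sum_j\sigma_j^{\otimes n}\Big]\longrightarrow h(\rho).
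$$

*Proof.* The operator $\int\rho^{\otimes n}\mathrm d\nu(\rho)$ commutes with all $U^{\otimes n}$, and by Schur–Weyl duality these span the permutation invariant operators. Hence

$$
\varphi(X):=\int\operatorname{Tr}[\rho^{\otimes n}X]\,\mathrm d\nu(\rho)
$$

is a tracial state on the algebra of permutation invariant operators. For $s\in[0,1]$ define

$$
\hat L_j:=\log\sigma_j^{\otimes n},\qquad W_s:=\sum_je^{s\hat L_j},\qquad E_j:=e^{s\hat L_j/2}\,W_s^{-1}\,e^{s\hat L_j/2}.
$$

We have $0\le E_j\le1$, and the trace property gives

$$
\sum_j\varphi(E_j)=1,\qquad\frac{\mathrm d}{\mathrm ds}\varphi(\log W_s)=\sum_j\varphi(\hat L_jE_j).\tag{7}
$$

*Step 1: localization of $E_j$.* Fix $s>0$ and put $e_j(\rho):=\operatorname{Tr}[\rho^{\otimes n}E_j]\in[0,1]$. Let $\sigma_k$ be a neighbour of $\sigma_j$. Since $W_s\ge e^{s\hat L_j}+e^{s\hat L_k}$ and the two terms commute,

$$
E_j\le\big(1+e^{s(\hat L_k-\hat L_j)}\big)^{-1}.
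$$

In the state $\rho^{\otimes n}$, the observable $\hat L_k-\hat L_j$ is distributed as a sum of $n$ iid variables with mean $\operatorname{Tr}[\rho(L_k-L_j)]$. By Lemma 2.7 and the law of large numbers, $e_j\to0$ almost everywhere outside $C_j$ as $n\to\infty$.

Now $\sum_j\int e_j\,\mathrm d\nu=1=\sum_j\nu(C_j)$, so

$$
\sum_j\int_{C_j}(1-e_j)\,\mathrm d\nu=\sum_j\int_{S(\mathcal H)\setminus C_j}e_j\,\mathrm d\nu\longrightarrow0.
$$

Thus $e_j$ converges in $L^1(\nu)$ to the indicator function of $C_j$.

*Step 2: the average of $g_n$.* By the Cauchy–Schwarz inequality,

$$
\Big|\frac1n\operatorname{Tr}[\rho^{\otimes n}\hat L_jE_j]-e_j(\rho)\operatorname{Tr}[\rho L_j]\Big|\le\frac{\Lambda}{\sqrt n}.
$$

Together with Equation (7) and Step 1, this shows that for every $s\in(0,1]$,

$$
\frac1n\frac{\mathrm d}{\mathrm ds}\varphi(\log W_s)\longrightarrow\sum_j\int_{C_j}\operatorname{Tr}[\rho L_j]\,\mathrm d\nu(\rho)=\int h\,\mathrm d\nu.
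$$

The left-hand side has absolute value at most $m\Lambda$, and $W_0=m1$. Integrating over $s$ and using dominated convergence, we find

$$
\int(g_n-h)\,\mathrm d\nu\longrightarrow0.\tag{8}
$$

*Step 3: from the average to every state.* Operator monotonicity of the logarithm gives $g_n\ge h$. Next, let $W':=\sum_j\sigma_j^{\otimes(n-1)}$. Since $e^{-\Lambda}1\le\sigma_j\le1$,

$$
e^{-\Lambda}\,1\otimes W'\le W_1\le1\otimes W',\qquad\text{and so}\qquad\|\log W_1-1\otimes\log W'\|\le\Lambda.
$$

The identity may stand on any tensor factor. Replacing $\rho$ by $\rho'$ one factor at a time shows that $|g_n(\rho)-g_n(\rho')|\le\Lambda\|\rho-\rho'\|_1$.

The functions $g_n-h$ are therefore non-negative and $2\Lambda$-Lipschitz. As $\nu$ has full support, Equation (8) forces them to tend to zero at every point. $\square$

*Proof of sufficiency in Theorem 1.3.* Fix $\rho\in C_j$ and $\delta>0$. The operator $(\log W_1-\hat L_j)/n$ lies between $0$ and $\Lambda+\log m$. By Lemma 2.8, its mean in $\rho^{\otimes n}$ tends to zero, and hence so does its second moment. The second moment of $\hat L_j/n-h(\rho)$ also tends to zero. By the triangle inequality,

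$$
\operatorname{Tr}\Big[\rho^{\otimes n}\Big(\frac1n\log W_1-h(\rho)\Big)^2\Big]\longrightarrow0.
$$

So the spectral projector $Q:=\{W_1\le e^{n(h(\rho)+\delta)}\}$ satisfies $\operatorname{Tr}[\rho^{\otimes n}Q]\to1$.

The same holds for the projector $\Pi:=\{\rho^{\otimes n}\ge e^{-n(H(\rho)+\delta)}\}$, which has rank at most $e^{n(H(\rho)+\delta)}$. The test $M:=Q\Pi Q$ therefore accepts $\rho^{\otimes n}$ with probability $\|\Pi Q\sqrt{\rho^{\otimes n}}\|_2^2\to1$. For every $k$,

$$
\operatorname{Tr}[M\sigma_k^{\otimes n}]\le\operatorname{Tr}[\Pi\,QW_1Q]\le e^{-n(D(\rho\|\mathcal T)-2\delta)}.
$$

Letting $\delta\to0$ completes the proof. $\square$

## 3 Examples and extensions

### 3.1 Single-letter families

The two convex single-letter examples of [3] are extreme cases of Theorem 1.1. For the incoherent states, all $\mathcal H_j$ and $\mathcal K_j$ are one-dimensional. For the states $\rho_A\otimes\sigma_B$, there is one block and $\gamma_1=\rho_A$. One may also impose closed convex spectral constraints, such as a lower bound on the entropy or an upper bound on the purity.

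In Theorem 1.2, the one-body observables of a multipartite system give the product states, with the total correlation as exponent. The quadratic Majorana Hamiltonians give the fermionic Gaussian states. So the relative entropy of fermionic non-Gaussianity (see [17]) is exactly the Stein exponent for testing against an unknown iid Gaussian state. In contrast, the Gibbs states of all nearest-neighbour Hamiltonians on a chain of three or more qubits are not single-letter, because the commutator of two overlapping terms can act on three sites.

For Theorem 1.3, consider qubit states with Bloch vectors $ru_k$, where the $u_k$ are unit vectors and $0<r<1$. For a state with Bloch vector $x$, the $k$-th of them is at least as near as the maximally mixed state if and only if

$$
x\cdot u_k\ge c(r):=\frac{-\log(1-r^2)}{\log\frac{1+r}{1-r}}.
$$

Take the six coordinate directions and $r=0.99$. Then $c(r)>0.73>1/\sqrt2$, so no $x$ satisfies two of these inequalities. After adding the maximally mixed state, every pair of neighbours contains that state, and the seven states form a single-letter set. Without it, $x=(\tfrac12,\tfrac12,0)$ has exactly two nearest states, and they do not commute.

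### 3.2 Relative entropies of resource

Our converse uses only mixtures of two tensor powers, so it applies to general families of free states.

**Corollary 3.1.** *Let $\mathcal F_n\subseteq S(\mathcal H^{\otimes n})$ be closed convex sets with $\sigma^{\otimes n}\in\mathcal F_n$ for all $\sigma\in\mathcal F_1$, and let $\mathcal F_1$ contain a faithful state. Unless $\mathcal F_1$ satisfies statement 3 of Theorem 1.1, there are faithful states $\rho$ arbitrarily close to $\mathcal F_1$ with*

$$
\limsup_{n\to\infty}\frac1nD(\rho^{\otimes n}\|\mathcal F_n)<D(\rho\|\mathcal F_1).
$$

*Proof.* Section 2.3 derives statement 3 from Equation (4) alone. So Equation (4) fails for some $\sigma$, $t$ and $Y\in\mathcal N_\sigma$. For all small $\eta>0$, the state $\sigma$ is then nearest to $\rho\propto\sigma+\eta\,\Xi^{-1}(Y)$ but not to $\rho_t$. Apply Proposition 2.1, noting that $(\sigma^{\otimes n}+\tau^{\otimes n})/2\in\mathcal F_n$. $\square$

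A convex set with non-empty interior in $S(\mathcal H)$ satisfies statement 3 only if it is invariant under all unitaries. Hence the non-additivity of the relative entropy of entanglement, first found in [18], occurs in every bipartite system from two qubits on. The same argument applies to the stabilizer polytope of any number of qubits.

### 3.3 Recovered states

We can now say exactly when the remaining convex example of [3] is single-letter. As throughout, the null hypothesis ranges over all states, here on $ABC$.

**Proposition 3.2.** *Let $\rho_{AC}$ be a state with $\rho_A$ faithful, and let $\dim\mathcal H_{BC}\ge2$. The set*

$$
\mathcal T:=\{(\mathcal I_A\otimes\mathcal R_{C\to BC})(\rho_{AC}):\mathcal R\text{ a quantum channel}\}
$$

*is single-letter if and only if $\rho_{AC}=\sum_ap_a\,\gamma_A^a\otimes\rho_C^a$, with mutually orthogonal states $\gamma^a_A$ and mutually orthogonal states $\rho^a_C$.*

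*Proof.* For such $\rho_{AC}$, the set consists of all $\sum_ap_a\gamma_A^a\otimes\xi^a_{BC}$ with arbitrary states $\xi^a$, and Theorem 1.1 applies.

Conversely, take $\gamma$ and $\mathcal M$ from Lemma 2.6. All members of $\mathcal T$ have marginal $\rho_A$, and $\rho_A\otimes\xi\in\mathcal T$ for every state $\xi$. As $\gamma$ commutes with these, $\gamma\propto\rho_A\otimes1$. Thus $\mathcal M$ contains $1\otimes\mathcal L(\mathcal H_{BC})$ and has the form $\mathcal M_A\otimes\mathcal L(\mathcal H_{BC})$.

For pure $\xi$ and every unitary $U\in\mathcal M$, the marginal constraint gives $\operatorname{Tr}_{BC}[U(1\otimes\xi)U^\dagger]=1$. Suppose $\mathcal M_A$ had a matrix block of size at least two. Then some $U$ would rotate $1\otimes\xi$ in this block to a projector dominating $|1\rangle\langle1|\otimes P$, with $P$ of rank two. This contradicts the constraint.

So $\mathcal M_A$ is spanned by orthogonal projectors $P_a$, and every member of $\mathcal T$ has the form $\sum_aP_a\rho_A\otimes\xi^a$. The channel that appends a fixed state on $B$ shows that $\rho_{AC}=\sum_aP_a\rho_A\otimes\rho_C^a$, and hence $\xi^a=\mathcal R(\rho_C^a)$. For $a\ne b$, a controlled unitary in $\mathcal M$ applied to $\rho_A\otimes\xi$ makes $\xi^a$ and $\xi^b$ orthogonal. Therefore $\rho_C^a$ and $\rho_C^b$ are orthogonal. $\square$

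## 4 Conditional quantum mutual information

Let $\mathcal T_{\mathrm M}$ be the set of quantum Markov chains, that is, of states on $ABC$ for which

$$
I(A:B|C):=H(AC)+H(BC)-H(ABC)-H(C)
$$

vanishes. Classically, the Stein exponent for testing against Markov chains is the conditional mutual information [19]. In the quantum case $D(\rho\|\mathcal T_{\mathrm M})\ge I(A:B|C)_\rho$ [20], and for trivial $C$ the rate $I(A:B)_\rho$ is achievable [3]. One might therefore expect the conditional mutual information to be achievable in general. It is not.

**Theorem 4.1.** *Let $A,B,C$ be qubits. Let $Z$ be the Pauli matrix, $F_{BC}$ the swap operator, $G_{BC}:=2F_{BC}-1$, and*

$$
\rho:=\frac18\Big(1+\frac12Z_AZ_B+\frac1{10}G_{BC}\Big).
$$

*Then $\zeta(\rho\|\mathcal T_{\mathrm M})<I(A:B|C)_\rho$.*

*Proof.* The state $\rho$ is faithful because $\|G\|=3$. The faithful states

$$
\sigma:=\frac18\Big(1+\frac1{10}G_{BC}\Big),\qquad\tau:=\frac18\Big(1+\frac12Z_AZ_C\Big)
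$$

are products across $A:BC$ and $AC:B$, respectively, so both are Markov chains. Both partial traces of $G$ vanish. Hence $\rho_{AC}$ is maximally mixed, $\sigma=\rho_A\otimes\rho_{BC}$, and

$$
I(A:B|C)_\rho=H(\sigma)-H(\rho)=D(\rho\|\sigma).
$$

The eigenvalue of $\sigma$ is $11/80$ on the symmetric subspace of $BC$ and $7/80$ on the antisymmetric one. At $t_0=\pi/\log(11/7)$, the unitary $\sigma^{it_0}$ is therefore a multiple of $F_{BC}$, and

$$
\rho_{t_0}=\frac18\Big(1+\frac12Z_AZ_C+\frac1{10}G_{BC}\Big).
$$

This state agrees with $\tau$ on $AC$, so $D(\rho_{t_0}\|\tau)=H(\tau)-H(\rho)$. Finally,

$$
H(\tau)=\log8-\tfrac34\log\tfrac32-\tfrac14\log\tfrac12<\log8-0.13<\log\tfrac{80}{11}\le H(\sigma).
$$

Proposition 2.1 gives $\zeta(\rho\|\mathcal T_{\mathrm M})\le\zeta(\rho\|\{\sigma,\tau\})<I(A:B|C)_\rho$. $\square$

## 5 Conclusion

We determined which closed convex sets, exponential families and finite sets of faithful states need no regularization in the composite quantum Stein's lemma. In all three classes, the answer is equivalent to one geometric condition: if $\sigma$ is nearest to a faithful $\rho$, then it is nearest to every $\sigma^{it}\rho\sigma^{-it}$.

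For general compact sets with dense faithful members, we have shown only that this condition is necessary and that modular invariance is sufficient. The seven qubit states of Section 3.1 satisfy the first and not the second. We do not know whether the geometric condition is always sufficient. It also remains open how far below the conditional mutual information the exponent of Section 4 can lie.

## A Some lemmas

The first lemma is a consequence of the multivariate Golden–Thompson inequality of Sutter, Berta and Tomamichel. It involves the probability density $\beta_0(t):=\frac\pi2(\cosh(\pi t)+1)^{-1}$ on $\mathbb R$.

**Lemma A.1.** *For a faithful state $\rho$ and positive definite $X,W$,*

$$
\operatorname{Tr}[\rho(\log W-\log X)]\ge-\int\beta_0(t)\log\operatorname{Tr}\Big[W^{-1}X^{\frac{1+it}2}\rho X^{\frac{1-it}2}\Big]\,\mathrm dt.
$$

*Proof.* By [21, Corollary 3.3], Hermitian operators $T_1,T_2,T_3$ satisfy

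$$
\log\big\|e^{T_1+T_2+T_3}\big\|_2\le\int\beta_0(t)\log\big\|e^{(1+it)T_1}e^{(1+it)T_2}e^{(1+it)T_3}\big\|_2\,\mathrm dt.
$$

Take $T_1=-\frac12\log W$, $T_2=\frac12\log X$ and $T_3=\frac12\log\rho$. Then use the Peierls–Bogoliubov inequality $\operatorname{Tr}[\rho T]\le\log\operatorname{Tr}[e^{\log\rho+T}]$ with $T=\log X-\log W$. $\square$

The second lemma is [22, Theorem 1].

**Lemma A.2.** *Let $X,Y\ge0$ and $s\in(0,1)$, and let $M$ project onto the positive spectrum of $X-Y$. Then*

$$
\operatorname{Tr}[(1-M)X]+\operatorname{Tr}[MY]\le\operatorname{Tr}[X^sY^{1-s}].
$$
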